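\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dual}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\title{Adaptive Accelerated Mirror Descent with an Unknown Mirror Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that acceleration under dual relative smoothness does not require
knowing the mirror map. Let the map be isotropic, separable, or spectral, with
an arbitrary even Legendre kernel. Our method receives only this type and a
starting point. It learns the kernel at logarithmically many scales, by
bisection on its own failed steps. The convergence bound is expressed in the
geometry of the unknown map, and needs neither a compatibility condition nor
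bounded iterates. For these maps it implies the $O(1/k^2)$ rate and the
accelerated linear rate of Xu and Chen, with polylogarithmic factors in the
constants. It gives faster rates for power kernels above the quadratic one. On
high-dimensional operator-norm balls, it is optimal up to logarithms for every
kernel, even among deterministic methods that know the kernel.
\end{abstract}

\section{Introduction}

A mirror map helps a first-order method when it matches the objective. Finding
the match is usually left to the user. We ask whether an accelerated method can
benefit from a matching map that it is never shown.

\paragraph{Preconditioning in the dual space.}
Dual mirror descent takes the step $x-\frac1L\nabla\phi^*(\nabla f(x))$. It is
analyzed under dual relative smoothness, that is, convexity of $Lf^*-\phi^*$
\cite{maddison,laude}. The common choices of $\phi$ apply one scalar kernel $h$
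to the norm, the coordinates, or the singular values. Different kernels give
forms of clipping and memoryless forms of Adagrad and Adam \cite{oikonomidis}.

\paragraph{Acceleration with a given map.}
Xu and Chen \cite{xuchen} couple this step with a primal mirror step. Their
accelerated rates rest on the compatibility condition
\begin{equation}\label{eq:compat}
\alpha\dual{g,y-y'}\le \tfrac1L D_{\phi^*}(g,0)+\mu D_\phi(y',y),
\end{equation}
imposed along the iterates. If $f-\mu\phi$ is convex, they obtain the
contraction factor $(1+\alpha)^{-1}$ (their Theorems 4.2 and B.2). For convex
$f$ they obtain $O(1/k^2)$ (their Theorems 4.4 and C.1). This second result uses
\eqref{eq:compat} with $\alpha=\sqrt{\mu/L}/c_\phi$ as $\mu\to0$, and assumes
that $D_\phi(x^\star,x_k)$ stays bounded. For known power regularizers, optimal
rates are available from accelerated proximal methods \cite{ms,adil,contreras}.

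\paragraph{Adaptivity.}
The method of \cite{xuchen} estimates $L$, but needs $\nabla\phi$ and
$\nabla\phi^*$. Iwade et al.\ \cite{iwade} remove the line search from
unaccelerated dual mirror descent, and derive the preconditioner from a
curvature model chosen by the user. Universal methods adapt to unknown
smoothness or growth in a given norm \cite{nesterov,lan,jiang,kuruzov}. Other
methods learn a linear preconditioner \cite{kunstner,kovalev}, or compete in
online regret with a finite list of mirror maps \cite{gupta}. We know of no
earlier method that attains accelerated rates under dual relative smoothness
for an arbitrary unknown separable or spectral kernel.

\paragraph{Main idea.}
We replace $\nabla\phi^*$ by a sum of a few threshold functions. Each has a
height and a threshold. Suppose a trial point gives neither descent nor a deep
cut. Then dual relative smoothness shows that one threshold is too high or too
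low, and we can compute which. So the thresholds can be found by bisection. If a
bisection runs out of candidates, the corresponding height was too large. The
heights therefore tabulate $h^{-1}$, and this table also sets the primal mirror
step.

\paragraph{Contributions.}\mbox{}

\noindent\textbf{1. Acceleration without the mirror map.}
For every kernel and every $n\ge1$, one method reaches
\[
f(x)-f(x^\star)\le\sup_{1\le m\le n}\frac mL\,
\phi\Big(\frac{L(x_0-x^\star)}{n\sqrt m}\Big)
\]
in $n$ evaluations, up to logarithmic factors (Theorem~\ref{thm:main}). It is
not given $h$, $L$, $\mu$, the distance to a solution, or the accuracy. The proof
uses neither \eqref{eq:compat} nor a boundedness assumption.

\noindent\textbf{2. The earlier rates as special cases.}
The rate is $O(1/k^2)$, with no logarithm of $k$, whenever $h(t)=O(t^2)$ near
zero. When \eqref{eq:compat} holds globally, both complexity bounds of
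\cite{xuchen} follow, up to polylogarithmic factors that do not depend on the
accuracy (Corollary~\ref{cor:compare}). For $h=|t|^p/p$ with $p>2$, the exponent
$2$ improves to at least $p$.

\noindent\textbf{3. Near-optimality for every kernel.}
On high-dimensional operator-norm balls, knowing the kernel saves at most
logarithmic factors (Theorem~\ref{thm:lower}).

\paragraph{Limitations.}
The map must come from one kernel and a known block pattern, whereas the
conditional theorems of \cite{xuchen} allow any given Legendre map. Some
structure is necessary. Every Legendre $f$ with a minimizer is dual smooth
relative to $\phi=f(x^\star+\cdot)-f(x^\star)$, and a method that knows this map
finishes in one step. Our constants and logarithmic powers are large. The
results concern oracle complexity for unconstrained problems, and we report no
experiments.

\section{Preliminaries}

\paragraph{Mirror maps generated by a kernel.}
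Let $V$ be the space of real block-diagonal matrices with a fixed pattern of
possibly rectangular blocks, with the Frobenius inner product. Let $\nu$ be the
largest rank in $V$, and $\sigma_1\ge\dots\ge\sigma_\nu$ the singular values. Put
\[
\|x\|=\sigma_1(x),\qquad \|x\|_{(s)}=\sum_{i\le s}\sigma_i(x),\qquad
\|x\|_*=\|x\|_{(\nu)},\qquad \Lambda=\lfloor\log_2\nu\rfloor+1 .
\]
A \emph{kernel} is an even Legendre function $h:\mathbb R\to[0,\infty]$ with
$h(0)=0$. It generates
\[
\phi(x)=\sum_{i=1}^\nu h(\sigma_i(x)).
\]
Row vectors give the isotropic maps $h(\|x\|_2)$. Diagonal matrices give the
separable maps $\sum_ih(x_i)$. Full matrices give the spectral maps.

An odd function $S$ acts on $V$ through the singular values. We use the standard
formulas $\phi^*(g)=\sum_ih^*(\sigma_i(g))$ and $\nabla\phi^*(g)=P(g)$, where
$P=(h^*)'$ \cite{lewis}.

\paragraph{Dual relative smoothness.}
Write $D_f(x,x')=f(x)-f(x')-\dual{\nabla f(x'),x-x'}$.

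\medskip\noindent\textbf{Assumption (A).}
The function $f:V\to\mathbb R$ is convex and differentiable, has a minimizer
$x^\star$, and has gradients in $\operatorname{int}\operatorname{dom}\phi^*$. For
some $L>0$ and all $x,x'$,
\[
D_{\phi^*}(\nabla f(x'),\nabla f(x))\le L\,D_f(x,x').
\]
This is (A1$^*$) of \cite{xuchen} with $\mu=0$. We write $f^\star=f(x^\star)$. An
\emph{evaluation} returns $f$ and $\nabla f$ at one point. Replacing $h$ by
$h(L\,\cdot)/L$ turns $L$ into $1$. Our algorithms use neither $h$ nor $L$, so we
take $L=1$ in Section~\ref{sec:steps}, Lemma~\ref{lem:stage}, and the appendices.

\paragraph{Reduction to scalars.}
We use the eigenbasis expansion behind Klein's trace inequality. For $g\in V$,
let $\hat g=\left(\begin{smallmatrix}0&g\\g^\top&0\end{smallmatrix}\right)$. Its
nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(g)$. Let $(a_i,\xi_i)$
and $(b_k,\zeta_k)$ be orthonormal eigensystems of $\hat g$ and $\hat g'$, with
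$|b_1|\ge|b_2|\ge\cdots$. Set $\pi_{ik}=\frac12\dual{\xi_i,\zeta_k}^2$. Every row
and column of $\pi$ sums to $\frac12$. Since
$\dual{x,x'}=\frac12\tr(\hat x\hat x')$ and $\widehat{S(g)}=S(\hat g)$,
\begin{equation}\label{eq:klein}
\dual{g',S(g)}=\sum_{i,k}\pi_{ik}b_kS(a_i),\qquad
D_{\phi^*}(g',g)=\sum_{i,k}\pi_{ik}D_{h^*}(b_k,a_i).
\end{equation}
The second identity holds with any kernel in place of $h^*$.

\paragraph{The rate function.}
For real $n\ge1$ and $u\in V$, define
\begin{equation}\label{eq:Gamma}
\Gamma_n(u):=\max_{1\le i\le\nu}\ \sup_{\max\{1,n/i\}\le m\le n}
\frac{im}{L}\,h\Big(\frac{L\sigma_i(u)}{n\sqrt m}\Big)
\ \le\ \sup_{1\le m\le n}\frac mL\,\phi\Big(\frac{Lu}{n\sqrt m}\Big).
\end{equation}
This function is nondecreasing in each singular value. It also satisfies
\begin{equation}\label{eq:scale}
\Gamma_{tn}(\sqrt t\,u)\le\Gamma_n(u),\qquad t\ge1 .
\end{equation}
To see this, let $m'$ be admissible for $(tn,i)$. Then $m=\max\{1,m'/t\}$ is
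admissible for $(n,i)$, and $\theta=m/m'\in[1/t,1]$. The argument of $h$ on the
left is $\sqrt{\theta/t}\le\theta$ times the one on the right. Now use
$h(\theta s)\le\theta h(s)$.

\section{Accelerated Primal--Dual Steps without a Kernel}\label{sec:steps}

Fix a power of two $N\ge4$, a gap estimate $\Delta>0$, a center $c\in V$, and a
\emph{table} of positive heights $r=(r_0,\dots,r_{\Lambda-1})$. The indices $j,l$
run from $0$ to $\Lambda-1$. Put
\[
\alpha=\frac4N,\qquad \|g\|_r=\sum_lr_l\|g\|_{(2^l)},\qquad
R_j=\frac1{5\Lambda^2}\min_{l\le j}\ r_l\max\{1,\sqrt{N2^{l-j}}\}.
\]

\paragraph{The trial point.}
Let $x$ be the current point and $g=\nabla f(x)$. For $\tau\ge0$, let
$E_\tau(a)=\sgn(a)\mathbf 1[|a|>\tau]$. Given thresholds $\tau_l$ and auxiliary
variables $z_j\in V$, set
\begin{equation}\label{eq:trial}
q=\sum_lr_lE_{\tau_l}(g),\qquad y=c+\sum_jR_jz_j,\qquad
x'=\frac{x+\alpha(y-q)}{1+\alpha}.
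\end{equation}
This is the $x$-update of \cite{xuchen}, with $\alpha q$ in place of
$\nabla\phi^*(g)$. Let $g'=\nabla f(x')$. We stop if a gradient vanishes.
Otherwise we classify the trial, in the manner of accelerated level methods
\cite{lan,martinez}. It is
\begin{itemize}
\item a \emph{descent step} if $f(x')\le f(x)-\Delta/N$;
\item otherwise, a \emph{cut} if $f(x')+\dual{g',y-x'}>f(x)-\Delta+\|g'\|_r$;
\item otherwise, a \emph{failure}.
\end{itemize}

\begin{lemma}[Failure inequality]\label{lem:fail}
At a failure, $\alpha(\|g'\|_r-\dual{g',q})>D_f(x,x')+2\Delta/N$.
\end{lemma}
\begin{proof}
By \eqref{eq:trial}, $x-x'=\alpha(x'-y+q)$. Inserting this in $D_f(x,x')$ gives
\[
\alpha\big(f(x')+\dual{g',y-x'}-f(x)-\dual{g',q}\big)
=D_f(x,x')+(1+\alpha)\big(f(x')-f(x)\big).
\]
At a failure, the left side is at most
$\alpha(\|g'\|_r-\dual{g',q})-4\Delta/N$. The right side exceeds
$D_f(x,x')-2\Delta/N$.
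\end{proof}

\paragraph{The dual step: bisection on thresholds.}
Each level $l$ keeps a list $\mathcal T_l$ of candidate thresholds, and $\tau_l$
is a median element of it. To \emph{fill} the lists is to set each of them to
$\{0,\sigma_1(g),\dots,\sigma_\nu(g)\}$. With the notation of \eqref{eq:klein},
define the computable quantities
\[
A_l(\tau)=r_l\sum_{i:\,|a_i|\le\tau}\ \sum_{k\le2^{l+1}}\pi_{ik}|b_k|,\qquad
B_l(\tau)=2r_l\sum_{i:\,|a_i|>\tau}\ \sum_{k:\,a_ib_k<0}\pi_{ik}|b_k|.
\]
The first measures large components of $g'$ in directions that level $l$
ignored. The second measures sign reversals in directions that it used. At a
failure, let $Z$ be the largest of the $2\Lambda$ numbers $A_l(\tau_l)$,
$B_l(\tau_l)$, with ties broken arbitrarily. Delete from the corresponding list
\begin{equation}\label{eq:delete}
\text{all }\tau\ge\tau_l\ \text{ if }Z=A_l(\tau_l),\qquad
\text{all }\tau\le\tau_l\ \text{ if }Z=B_l(\tau_l).
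\end{equation}
The idea of discarding preconditioners after a failed step appears, for
diagonal matrices, in \cite{kunstner}.

\begin{lemma}[Bisection]\label{lem:bisect}
Fix $x$ and $r$, and start from filled lists. Some list is empty after at most
$\Lambda(\Lambda+1)$ failures. If $\mathcal T_l$ becomes empty, then
$2^lh(32\Lambda r_l/N)>4\Delta/N$.
\end{lemma}
\begin{proof}
A list starts with at most $\nu+1\le2^\Lambda$ elements, and a deletion removes
at least half of them. This proves the first claim.

By \eqref{eq:klein},
\[
r_l\big(\|g'\|_{(2^l)}-\dual{g',E_{\tau_l}(g)}\big)
=r_l\sum_{i,k}\pi_{ik}\big(|b_k|\mathbf 1[k\le2^{l+1}]-b_kE_{\tau_l}(a_i)\big)
\le A_l(\tau_l)+B_l(\tau_l),
\]
where the inequality holds term by term. Summing over $l$ gives
$\|g'\|_r-\dual{g',q}\le2\Lambda Z$. Put $M=4\Lambda\alpha=16\Lambda/N$. By
Lemma~\ref{lem:fail}, every failure satisfies
\begin{equation}\label{eq:Z}
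MZ>2D_f(x,x')+4\Delta/N .
\end{equation}

Fix $l$ and put $\rho=Mr_l$. Let $\tau^*$ be the largest element of the filled
list with $P(\tau^*)\le\rho$. It does not depend on the trial point. Since $P$ is
odd and increasing, $|a_i|\le\tau^*$ holds exactly when $|P(a_i)|\le\rho$. We have
$D_{h^*}(b,a)=h^*(b)+h(P(a))-bP(a)$. With Fenchel's inequality
$h^*(b)\ge2\rho|b|-h(2\rho)$, this gives
\[
D_{h^*}(b,a)\ge
\begin{cases}
\rho|b|-h(2\rho),&|P(a)|\le\rho,\\
\rho|b|,&|P(a)|>\rho\text{ and }ab<0.
\end{cases}
\]
Sum these bounds over the pairs in $A_l(\tau^*)$ and $B_l(\tau^*)$, respectively.
Since $D_{h^*}\ge0$, \eqref{eq:klein} and (A) yield
\[
MA_l(\tau^*)\le D_f(x,x')+2^lh(2\rho),\qquad MB_l(\tau^*)\le2D_f(x,x').
\]
Suppose $2^lh(2\rho)\le4\Delta/N$. Then $Z$ exceeds both $A_l(\tau^*)$ and
$B_l(\tau^*)$, by \eqref{eq:Z}. The function $A_l$ is nondecreasing, so
$Z=A_l(\tau_l)$ forces $\tau_l>\tau^*$. The function $B_l$ is nonincreasing, so
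$Z=B_l(\tau_l)$ forces $\tau_l<\tau^*$. Thus $\tau^*$ is never deleted.
\end{proof}

\paragraph{The primal step: one mirror update per rank scale.}
Let $K_j=\{z\in V:\|z\|\le1,\ \|z\|_*\le2^j\}$. Let $\Psi$ be generated by the
fixed kernel
\[
\psi(t)=(|t|+1/\nu)\ln(1+\nu|t|)-|t| .
\]
Entropies of this kind come from online learning \cite{ghai,shao}. At a cut, we
update every $z_j$ by
\begin{equation}\label{eq:mirror}
z_j^+=\arg\min_{z\in K_j}\Big\{\frac{2^j}N\dual{G_j,z}+D_\Psi(z,z_j)\Big\},
\qquad G_j=\frac{5\Lambda^2R_j}{\|g'\|_r}\,g'.
\end{equation}
Each update needs one singular value decomposition and one scalar multiplier.

\begin{lemma}[Cuts certify the gap]\label{lem:cuts}
Suppose $\sigma_{2^j}(x^\star-c)\le R_j$ for all $j$. Start from $z_j=0$ and keep
$r$ fixed. Then $f(x)-f^\star<\Delta$ at one of the first $N$ cuts.
\end{lemma}

The proof is a regret bound, given in Appendix~\ref{app:cuts}.

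\section{Adaptive Acceleration with an Unknown Kernel}

\paragraph{Learning the table.}
Algorithm~\ref{alg:stage} combines the three kinds of steps. It lowers a height
only when Lemma~\ref{lem:bisect} has shown it to be too large.

\begin{algorithm}[h]
\caption{$\textsc{Stage}(x,c,N,\Delta,r)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set all $z_j=0$, set $\mathrm{cuts}=0$, and fill the lists
\WHILE{$\mathrm{cuts}<N$}
\STATE Form $x'$ by \eqref{eq:trial} and evaluate $f(x')$, $\nabla f(x')$
\IF{the trial is a descent step}
\STATE $x\gets x'$ and fill the lists
\ELSIF{the trial is a cut}
\STATE Update all $z_j$ by \eqref{eq:mirror} and increase $\mathrm{cuts}$ by one
\ELSE
\STATE Apply \eqref{eq:delete}. If $\mathcal T_l$ is now empty, set
$r_l\gets r_l/2$ and go to line 1
\ENDIF
\ENDWHILE
\RETURN $(x,r)$
\end{algorithmic}
\end{algorithm}

Put $\kappa=320\Lambda^3$.

\begin{lemma}[One stage]\label{lem:stage}
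Let $u=x^\star-c\ne0$ and $N\ge\kappa^2$. Suppose $f(x)-f^\star\le2\Delta$ and
$\Gamma_N(\kappa u)\le4\Delta$. Suppose each height satisfies one of
\[
\text{\rm(T1)}\quad r_l\ge5\Lambda^2\|u\|\sqrt{\nu/N},\qquad\qquad
\text{\rm(T2)}\quad 2^lh(64\Lambda r_l/N)>4\Delta/N .
\]
Then every height that is halved satisfies {\rm(T2)} afterwards, together with
\begin{equation}\label{eq:floor}
r_l>5\Lambda^2\|u\|/(\nu\sqrt N).
\end{equation}
The stage returns $x$ with $f(x)-f^\star<\Delta$. It uses $O(N(\Lambda^2+T))$
evaluations, where $T$ is the number of halvings.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:bisect} gives (T2) after a halving. By convexity of $h$, (T2), and
the term $i=1$ of \eqref{eq:Gamma},
\[
Nh(64\Lambda\nu r_l/N)\ge N2^lh(64\Lambda r_l/N)>4\Delta
\ge Nh(\kappa\|u\|N^{-3/2}).
\]
Comparing the arguments gives \eqref{eq:floor}. In particular, $T$ is finite.

Next we show that $\sigma_{2^j}(u)\le R_j$ at all times. Fix $l\le j$ and put
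$m=\max\{1,N2^{l-j}\}$. We need $r_l\ge5\Lambda^2\sigma_{2^j}(u)/\sqrt m$. Under
(T1), this follows from $m\ge N/\nu$. Under (T2), the opposite inequality would
give
\[
4\Delta<N2^lh(64\Lambda r_l/N)
\le2^jm\,h\Big(\frac{\kappa\sigma_{2^j}(u)}{N\sqrt m}\Big)\le\Gamma_N(\kappa u),
\]
a contradiction.

There are at most $2N$ descent steps and $N(T+1)$ cuts. The lists are filled at
most $2N+T+1$ times. Each filling allows at most $\Lambda(\Lambda+1)$ failures.
Since $N\ge\Lambda^2$, the count follows. The last $N$ cuts use one table, and
$f(x)$ never increases. Lemma~\ref{lem:cuts} then bounds the final gap.
\end{proof}

\paragraph{Removing the remaining parameters.}
A \emph{thread} runs stages while halving $\Delta$; see
Algorithm~\ref{alg:thread}. Its homotopy mode uses the square-root schedule of
\cite{xuchen}.

\begin{algorithm}[h]
\caption{$\textsc{Thread}(\text{mode},N_0,R)$, with mode plain, homotopy, or
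restart}\label{alg:thread}
\begin{algorithmic}[1]
\STATE Set $x=c=x_0$, $N=N_0$, and $\Delta=R\|\nabla f(x_0)\|_*$
\FOR{$s=0,1,2,\dots$}
\STATE In homotopy mode, let $N$ be the least power of two with
$N\ge N_0\max\{1,\Delta^{-1/2}\}$
\STATE In restart mode, set $c\gets x$
\STATE If $s=0$ or the mode is not restart, set all $r_l=5\Lambda^2R\sqrt{\nu/N}$
\STATE $(x,r)\gets\textsc{Stage}(x,c,N,\Delta,r)$, then $\Delta\gets\Delta/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The full method, \emph{kernel-free accelerated mirror descent} (KAMD),
interleaves the threads for all three modes, all $N_0\in\{4,8,16,\dots\}$, and all
$R\in2^{\mathbb Z}$. A thread makes its $t$-th evaluation at time
$t\,(\log_2N_0)^2(1+(\log_2R)^2)$. KAMD reports the best point evaluated so far.
Its only inputs are $V$ and $x_0$.

\begin{theorem}[Acceleration with an unknown mirror map]\label{thm:main}
Assume {\rm(A)} for some kernel $h$ and some $L$. Let $x_0$ be nonoptimal,
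$n\ge1$, and $\varepsilon>0$. Let $\Theta\ge2$ bound $\nu$, $\|x_0-x^\star\|$,
$1/\|x_0-x^\star\|$, and $\|\nabla f(x_0)\|_*$. Put
\[
W=C\,n\,\Lambda^8\log^2(2n\Lambda)\log^2\Theta,
\]
where $C$ is an absolute constant. KAMD finds $x$ with
$f(x)-f^\star\le\varepsilon$ within the following numbers of evaluations.
\begin{enumerate}
\item[(a)] If $\Gamma_n(x_0-x^\star)\le\varepsilon$, it needs at most
$W\log(\Theta+1/\varepsilon)$.
\item[(b)] If $\Gamma_t(x_0-x^\star)\le(n/t)^2$ for all $t\ge n$, it needs at most
$W(\varepsilon^{-1/2}+\log\Theta)$.
\item[(c)] If $\Gamma_n(x-x^\star)\le f(x)-f^\star$ on the set $\{f\le f(x_0)\}$,
it needs at most $W\log(\Theta+1/\varepsilon)$. In this case the set is compact,
and $\Theta$ is taken to bound also $\|x-x^\star\|$ and $\|\nabla f(x)\|_*$ on it.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Part (a) applies to every kernel.
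Indeed, \eqref{eq:Gamma} and convexity give
$\Gamma_n(u)\le\phi(Lu/\sqrt n)/L\to0$. If $h(t)=O(t^2)$ near zero, then
$\Gamma_t(u)=O(t^{-2})$. Part (b) then holds for some $n$ and gives the rate
$O(1/k^2)$.

\paragraph{On the compatibility condition.}
To compare constants with \cite{xuchen}, we take \eqref{eq:compat} in its global
form, for all $g$ and all $y,y'\in\operatorname{int}\operatorname{dom}\phi$. This
is how it is verified there for quadratic maps and for smooth, strongly convex
maps.

\begin{corollary}\label{cor:compare}
Assume {\rm(A)}.
\begin{enumerate}
\item[(i)] Suppose \eqref{eq:compat} holds globally with
$\alpha=\sqrt{\mu/L}/c_\phi$ for all $\mu\in(0,1]$, and
$x_0,x^\star\in\operatorname{int}\operatorname{dom}\phi$. Then
Theorem~\ref{thm:main}(b) applies with
$n^2=\max\{1,4c_\phi^2L(1+D_\phi(x^\star,x_0))\}$.
\item[(ii)] Suppose $\phi$ is finite, $f-\mu\phi$ is convex, and
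\eqref{eq:compat} holds globally with some $\alpha\in(0,2]$. Then
Theorem~\ref{thm:main}(c) applies with $n=2/\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
Maximizing over $g$ in \eqref{eq:compat} gives
$\phi(L\alpha(y-y'))/L\le\mu D_\phi(y',y)$. Split the segment from $y$ to $y'$
into $k$ equal parts, and put $e=\phi(L\alpha(y-y')/k)/L$. Along this grid,
$\mu D_\phi(\cdot,y)$ starts at zero. Its first increment is at least $e$, and
its second differences are at least $2e$. Hence $\mu D_\phi(y',y)\ge k^2e$. For
$m\ge1$, take $k=\lceil\sqrt m\rceil\le2\sqrt m$. Then \eqref{eq:Gamma} gives
\[
\Gamma_{2/\alpha}(y-y')\le\mu D_\phi(y',y).
\]
For (i), apply this with $\mu=4c_\phi^2L/t^2$, so that $2/\alpha=t$. For (ii), use
$\mu D_\phi(x,x^\star)\le f(x)-f^\star$.
\end{proof}

Thus the assumed bound on all $D_\phi(x^\star,x_k)$ is replaced by the initial
value alone.

\paragraph{On optimality.}
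The next result adapts the resisting oracle of \cite{gn}. It is proved in
Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for a known kernel]\label{thm:lower}
Fix a kernel, $L>0$, and an integer $n\ge1$. Let $u\in V$ have $i$ equal nonzero
singular values and rank $i$. Suppose $i\ge32n^4$, or $V=\mathbb R^{1\times d}$
with $d\ge n$. Let $0<\varepsilon<\Gamma_n(u)/8$. For every deterministic
first-order method, there is an $f$ satisfying {\rm(A)}, with
$\sigma_j(x^\star)\le24\sigma_j(u)$ for all $j$, such that
$f-f^\star\ge\varepsilon$ at each of the first $n$ queries.
\end{theorem}

By \eqref{eq:scale} and convexity, every such $x^\star$ satisfies
$\Gamma_{384^2n}(x^\star)\le\Gamma_n(u)/16$. Suppose this number is finite. From
$x_0=0$, KAMD reaches it in $n$ evaluations up to logarithmic factors. No
deterministic method can guarantee it within $n$ queries.

\section{Examples}

In each example the method is the same, and it is not told the kernel.

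\paragraph{Power kernels.}
Let $h=|t|^p/p$ with $1<p<\infty$. Then
\[
\Gamma_n(u)\le\frac{L^{p-1}}p\,\|\sigma(u)\|_p^p\ n^{-\min\{p,\,3p/2-1\}} .
\]
In the isotropic case the exponent is $3p/2-1$ for every $p$. These are the
familiar exponents for a known norm and power \cite{gn,adil,contreras}. KAMD
attains them, up to logarithms, without knowing which $\ell_p$ or Schatten
geometry applies. For $p>2$ they exceed the exponent $2$ of \cite{xuchen}.

\paragraph{Clipping kernels.}
If $h(t)/t^2$ is nondecreasing for $t>0$, then $\Gamma_n(u)\le\phi(Lu/n)/L$. This
covers $\cosh t-1$, $1-\sqrt{1-t^2}$, and $-|t|-\ln(1-|t|)$. The last two have
bounded domain. The bound is finite once $n>L\|x_0-x^\star\|$, even if
$D_\phi(x^\star,x_0)$ is infinite.

\paragraph{The logistic map of \cite{xuchen}.}
This map is separable, with $h(t)=2\ln\cosh(t/2)\le t^2/4$. Since
$D_h(t+1,t)\to0$ as $t\to\infty$, the global form of \eqref{eq:compat} fails for
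all $\alpha,\mu>0$. Still $\Gamma_n(u)\le L\|u\|_2^2/(4n^2)$, so
Theorem~\ref{thm:main}(b) applies.

\paragraph{The quartic map of \cite{xuchen}.}
For $\phi(x)=\frac12\|x\|_2^2+\frac14\|x\|_2^4$, direct expansion gives
\[
\Gamma_n(u)=\frac{L\|u\|_2^2}{2n^2}+\frac{L^3\|u\|_2^4}{4n^5},\qquad
D_\phi(y+u,y)\ge\frac{\|u\|_2^2}2+\frac{\|u\|_2^4}{12}.
\]
If $f-\mu\phi$ is convex, Theorem~\ref{thm:main}(c) applies with
$n=\max\{1,\sqrt{L/\mu},(3L^3/\mu)^{1/5}\}$. The global form of
\eqref{eq:compat}, taken at $y=0$, forces
$1/\alpha\ge\max\{\sqrt{L/\mu},(L^3/\mu)^{1/4}\}$. So the exponent $1/4$ improves
to $1/5$.

\appendix

\section{Proof of Lemma~\ref{lem:cuts}}\label{app:cuts}

In Steps 1--3, fix $j$ and put $w=2^j$.

\paragraph{Step 1: Strong convexity on $K_j$.}
We claim that, for $z,z'\in K_j$ and $H\in V$,
\begin{equation}\label{eq:sc}
\dual{H,z-z'}\le D_\Psi(z',z)+\tfrac32\sum_{i\le w}\sigma_i(H)^2 .
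\end{equation}
Use the notation of \eqref{eq:klein} for the pair $(z,z')$. Put
$H_{ik}=\xi_i^\top\hat H\zeta_k$ and $\omega_{ik}=|a_i|+|b_k|+1/\nu$. Since
$\psi''(t)=1/(|t|+1/\nu)$, we have
$D_\psi(b_k,a_i)\ge(a_i-b_k)^2/(2\omega_{ik})$. Young's inequality gives
\[
\dual{H,z-z'}=\tfrac12\sum_{i,k}H_{ik}(a_i-b_k)\dual{\xi_i,\zeta_k}
\le D_\Psi(z',z)+\tfrac14\sum_{i,k}\omega_{ik}H_{ik}^2 .
\]
The last sum equals $\tr\big(\hat H^2(|\hat z|+|\hat z'|+I/\nu)\big)$. By von
Neumann's trace inequality and $z\in K_j$,
\[
\tr(\hat H^2|\hat z|)\le2\sum_i\sigma_i(H)^2\sigma_i(z)
\le2\sum_{i\le w}\sigma_i(H)^2 .
\]
The same bound holds for $z'$, and $\tr(\hat H^2)/\nu\le2\sigma_1(H)^2$. This
proves \eqref{eq:sc}.

\paragraph{Step 2: Split the gradient.}
The definitions of $R_j$ and $G_j$ give
\[
\|G_j\|_{(2^l)}\le\max\{1,\sqrt{N2^l/w}\},\qquad l\le j .
\]
Write $G_j=G'+G''$. Here $G'$ carries the $w/N$ largest singular values if
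$w\ge N$, and $G'=0$ otherwise. We take singular value decompositions blockwise,
so both parts lie in $V$. Then $\|G'\|_*\le1$.

The $w$ largest singular values of $G''$ are zeros or values $\sigma_i(G_j)$ with
$w/N<i<2w$. For such $i$, let $2^l\le i<2^{l+1}$. Then $l\le j$ and
$2^l\ge w/N$, so
\[
\sigma_i(G_j)^2\le4^{-l}\|G_j\|_{(2^l)}^2\le N/(w2^l).
\]
Each $l$ accounts for at most $2^l$ indices. Hence
$\sum_{i\le w}\sigma_i(G'')^2\le\Lambda N/w$.

\paragraph{Step 3: Regret at one scale.}
Put $\eta=w/N$, and let $v\in K_j$. Optimality in \eqref{eq:mirror} and the
three-point identity give
\[
\eta\dual{G_j,z_j-v}\le D_\Psi(v,z_j)-D_\Psi(v,z_j^+)
+\eta\dual{G_j,z_j-z_j^+}-D_\Psi(z_j^+,z_j).
\]
We have $\dual{G',z_j-z_j^+}\le2$. By \eqref{eq:sc} with $H=\eta G''$, the last two
terms are therefore at most $\eta(2+\frac32\Lambda)$. Also
$D_\Psi(v,0)\le\|v\|_*\ln(1+\nu)\le w\Lambda$. Summing over $N$ cuts,
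\[
\sum_{\rm cuts}\dual{G_j,z_j-v}\le N\Lambda+N(2+\tfrac32\Lambda)<5N\Lambda .
\]

\paragraph{Step 4: Combine the scales.}
Write $x^\star-c=\sum_jR_jv_j$, where $R_jv_j$ carries the singular values with
indices $2^j\le i<2^{j+1}$. The hypothesis gives $v_j\in K_j$. Summing Step 3 over
$j$ and dividing by $5\Lambda^2$,
\[
\sum_{\rm cuts}\dual{g',y-x^\star}/\|g'\|_r<N .
\]
So some cut has $\dual{g',y-x^\star}<\|g'\|_r$. At that cut, convexity gives
\[
f^\star\ge f(x')+\dual{g',y-x'}-\dual{g',y-x^\star}>f(x)-\Delta .
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $N_0$ be the least power of two with $N_0\ge\kappa^2n$. Then
$N_0=O(n\Lambda^6)$. By \eqref{eq:scale},
\begin{equation}\label{eq:use}
\Gamma_N(\kappa u)\le\Gamma_t(u)\qquad\text{whenever }N\ge\kappa^2t,\ t\ge1 .
\end{equation}
In each case we follow one thread with this $N_0$ and with
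$\|x_0-x^\star\|\le R\le2\Theta$. By convexity, its first $\Delta$ satisfies
$f(x_0)-f^\star\le\Delta\le2\Theta^2$.

We count only the stages that begin with $f(x)-f^\star>\varepsilon$, and verify
Lemma~\ref{lem:stage} for each in turn. By induction, each begins with
$f(x)-f^\star\le2\Delta$. Hence $\Delta>\varepsilon/2$ in these stages, and there
are $O(\log(\Theta+1/\varepsilon))$ of them.

\paragraph{Part (a).}
Put $u=x^\star-x_0$. Take the plain thread with $\|u\|\le R<2\|u\|$. Each stage
starts with (T1), and \eqref{eq:use} gives
$\Gamma_N(\kappa u)\le\varepsilon\le4\Delta$. By \eqref{eq:floor}, each height is
halved at most $\log_2(2\nu^{3/2})$ times in a stage. So $T=O(\Lambda^2)$, and a
stage costs $O(N\Lambda^2)$. The thread uses
$O(N_0\Lambda^2\log(\Theta+1/\varepsilon))$ evaluations.

\paragraph{Part (b).}
Take the homotopy thread with the same $R$. With $t=n\max\{1,\Delta^{-1/2}\}$,
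\eqref{eq:use} gives $\Gamma_N(\kappa u)\le(n/t)^2\le\Delta$. A stage again costs
$O(N\Lambda^2)$. There are $O(\log\Theta)$ stages with $\Delta\ge1$. The costs of
the others are bounded by a geometric series. The thread uses
$O(N_0\Lambda^2(\log\Theta+\varepsilon^{-1/2}))$ evaluations.

\paragraph{Part (c).}
The sublevel set is compact, because $\Gamma_n(u)\ge nh(\|u\|n^{-3/2})$ and $h$
is coercive. Take the restart thread with $\Theta\le R<2\Theta$. Its centers lie
in the sublevel set. With $u=x^\star-c$, the hypothesis and convexity give
\[
\Gamma_N(\kappa u)\le f(c)-f^\star\le2\Delta,\qquad
\varepsilon/\Theta\le\|u\|\le R .
\]
A height that has never been halved satisfies (T1). Every other height satisfies
(T2), which persists because $N$ is fixed and $\Delta$ decreases. So
Lemma~\ref{lem:stage} applies. By \eqref{eq:floor}, each height is halved at most
$\log_2(2\nu^{3/2}\Theta^2/\varepsilon)$ times over all stages together. The
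thread uses $O(N_0\Lambda^2\log(\Theta+1/\varepsilon))$ evaluations.

\paragraph{Cost of interleaving.}
The reciprocals of the periods $(\log_2N_0)^2(1+(\log_2R)^2)$ have a finite sum
over all threads. So KAMD makes $O(t)$ evaluations by time $t$. The chosen thread
has period $O(\log^2(2n\Lambda)\log^2\Theta)$. Multiplying its count by this period
proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $R=\|u\|$ and $\delta=\varepsilon/n$.

\paragraph{Step 1: Choose the gradients.}
We construct $g_1,\dots,g_n$ with $\phi^*(g_k)\le\delta$ and the following
property. For every $\chi\in\{\pm1\}^n$, some $v\in V$ of rank at most $i$ satisfies
\begin{equation}\label{eq:shatter}
\|v\|\le R,\qquad \chi_k\dual{g_k,v}\ge n\delta/2\quad\text{for all }k .
\end{equation}
We use one scalar fact. If $s,t>0$, $sh(t)>\delta$, and $\gamma=\delta/(st)$, then
$sh^*(\gamma)\le\delta$. Indeed, $\gamma t'-h(t')$ is nonpositive for $t'\ge t$,
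and is at most $\gamma t$ for $t'\le t$.

For row vectors, take $s=1$, $t=Rn^{-3/2}$, $g_k=\gamma e_k$, and
$v=Rn^{-1/2}\sum_k\chi_ke_k$.

Now let $i\ge32n^4$. Rounding $m$ down in \eqref{eq:Gamma} gives an integer
$m\in[1,n]$ with $imh(t)>4\varepsilon$, where $t=R/(n\sqrt m)$. There exist $m$
four-wise independent uniform signs on a uniform probability space of size
$Q\le16m^4$. To obtain them, evaluate a random polynomial of degree at most three
at $m$ points of a binary field of size at most $2m$, and apply a balanced sign
map.

Since $im/(2n)\ge Q$, some multiple $s$ of $Q$ lies in $[im/(4n),im/(2n)]$. Then
$sh(t)>\delta$. Split $\{1,\dots,n\}$ into at most $2n/m$ groups of size at most
$m$. The space $V$ has $i$ entries in distinct rows and columns. Give each group
$s$ of these entries, viewed as $s/Q$ copies of the probability space. Let $g_k$
be $\gamma$ times its own sign variable on the entries of its group, and zero
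elsewhere. Then $\phi^*(g_k)=sh^*(\gamma)\le\delta$.

A linear combination $X$ of the signs, with coefficients $\beta$, has
$\mathbb EX^2=\|\beta\|_2^2$ and $\mathbb EX^4\le3\|\beta\|_2^4$. H\"older's
inequality gives $\mathbb E|X|\ge\|\beta\|_2/\sqrt3$. Fix one group, let $v$ be
supported on its entries, and let $\beta$ range over the simplex. The minimax
theorem gives
\[
\max_{\|v\|\le R}\min_k\chi_k\dual{g_k,v}
=\min_\beta R\Big\|\sum_k\beta_k\chi_kg_k\Big\|_*
\ge\frac{R\gamma s}{\sqrt{3m}}=\frac{n\delta}{\sqrt3}.
\]
Adding the maximizers over the groups proves \eqref{eq:shatter}.

\paragraph{Step 2: The resisting oracle.}
Set $\ell_0\equiv-4n\delta$. At the $j$-th query $x_j$, pick an unused index $k$
that maximizes $|\dual{g_k,x_j}|$. Choose $\chi_k$ so that
$\chi_k\dual{g_k,x_j}\ge0$. Put
\[
\ell_j(x)=\tfrac13\chi_k\dual{g_k,x}-2j\delta,\qquad
f_j(x)=\max_\beta\Big\{\sum_{l=0}^j\beta_l\ell_l(x)
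-\phi^*\Big(\sum_{l=0}^j\beta_l\nabla\ell_l\Big)\Big\},
\]
with $\beta$ in the simplex. Answer the query with $f_j$, and let $f=f_n$.

We have $\phi^*\le\delta$ on $B=\operatorname{conv}\{\pm g_k\}$. Each $f_j^*$ is
$\phi^*$ plus a polyhedral convex function whose domain is a compact subset of
$\frac13B\subset\operatorname{int}\operatorname{dom}\phi^*$. By strict convexity
of $\phi^*$, each $f_j$ is differentiable. Since $f_j^*-\phi^*$ is convex, $f_j$
satisfies the inequality in (A).

\paragraph{Step 3: Consistency.}
For $l>j$, the choice of index gives $\ell_l(x_j)\le\ell_j(x_j)-2\delta$. So
$\ell_l\le\ell_j-\delta$ near $x_j$. Suppose $\beta$ has mass $\theta>0$ on the
indices $l>j$, and move this mass to $j$. Near $x_j$, the affine part gains at
least $\theta\delta$. The argument $g$ of $\phi^*$ becomes
\[
(1-\theta)g+\theta(g+\nabla\ell_j-\bar g),
\]
where $\bar g$ is the average of the removed gradients. The point in parentheses
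lies in $B$, so $\phi^*$ grows by at most $\theta\delta$. Thus $f=f_j$ near $x_j$,
and all answers are correct for $f$.

\paragraph{Step 4: The gap.}
We have $f(x_j)\ge\ell_j(x_j)-\delta\ge-3n\delta$, and $f\ge\ell_0=-4n\delta$
everywhere. With $v$ from \eqref{eq:shatter}, every $\ell_j(-24v)$ is at most
$-4n\delta$. Hence $x^\star=-24v$ is a minimizer, and
$f(x_j)-f^\star\ge n\delta=\varepsilon$. \qed

\end{document}
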